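# Sharp rates and the price of adaptation under $k$-wise Bernstein conditions in multi-group learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Chzhen, Ganassali and Stoltz (2026) showed that one predictor can have excess risk $1/n$ on the groups that satisfy a Bernstein condition and $1/\sqrt n$ on the others. Their condition involves all groups at once. Its one-group version leaves every learner with the rate $1/\sqrt n$. We determine the minimax rates when the condition involves $k\ge2$ groups at a time. For fixed $k$ and many groups, the best rate is $n^{-3/4}$. It worsens to $n^{-2/3}$ if the rate $1/\sqrt n$ is to be kept on the other groups, and we find the whole trade-off between the two goals. The rate $1/n$ requires $k$ to be nearly as large as the number of groups or the sample size. The upper bounds hold for all bounded losses, and the lower bounds use two constant classifiers.

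## 1 Introduction

A multi-group learner must return one predictor that competes, on each of many overlapping groups, with the best benchmark for that group (Rothblum and Yona, 2021). Following the online work of Blum and Lykouris (2020), Tosh and Hsu (2022) obtained the rate $1/\sqrt n$ through sleeping experts. Okoroafor (2026) reaches this rate with an optimization oracle.

Faster rates require an assumption. When every group has a perfect classifier, the rate is $1/n$ up to logarithms (Tosh and Hsu, 2022; Ardeshir et al., 2026), and Bergam et al. (2026) study these logarithms. Sun et al. (2026) allow noise. They give a multi-group form of the Bernstein condition of Bartlett and Mendelson (2006), which they call the Master condition. Their predictor has the fast rate on any group that satisfies it, whatever happens on the other groups, and the slow rate everywhere.

The Master condition constrains the way a group is cut by all the others jointly. The risk-gap assumption that Sun et al. use to verify it concerns every atom of the partition generated by the groups, and there may be exponentially many atoms. They also prove that a Bernstein inequality and a risk gap on the group alone are not enough. Between these extremes lie assumptions on pairs or triples of groups, such as: the best rule for the elderly is still clearly the best among elderly smokers, and among elderly non-smokers. To our knowledge, nothing better than $1/\sqrt n$ was known under such assumptions, and $1/n$ had not been ruled out.

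### 1.1 The problem

Let $\mathcal F$ be a finite class of predictors $\mathcal X\to\mathcal Y$, let $\mathcal G$ be a collection of $m$ measurable subsets of $\mathcal X$ with positive probability, and let $\ell$ be a loss with values in $[0,1]$. For $g\in\mathcal G$, fix a minimizer $f_g^\star\in\mathcal F$ of the risk on $g$. The excess loss and excess risk of a predictor $f$ on $g$ are
$$
\xi_f=\ell(f(X),Y)-\ell(f_g^\star(X),Y),\qquad \mathcal E_g(f)=\mathbb E[\xi_f\mid X\in g].
$$
The group in $\xi_f$ will be clear from the context. The learner sees $n\ge3$ independent copies $(X_t,Y_t)$ of $(X,Y)$. We ask:

> If the Master condition holds for $g$ only within subfamilies of $k$ groups, how small can $\mathcal E_g$ be, and at what cost to the other groups?

**Notation.** We write $n_g=n\,\mathbb P(X\in g)$ and $\mathbf 1_B=\mathbf 1\{X\in B\}$. The letters $c,C$ denote positive numerical constants when they appear in bounds. Throughout, $\delta\in(0,1/100]$ and
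$$
L_0=\log(1/\delta),\qquad L=\log\bigl(|\mathcal F|\,m/\delta\bigr)+\log\log n .
$$
Given an integer $k\ge2$ and reals $\gamma,u\ge1$, we set $N_u=n/(k\gamma^2u)$ and
$$
\Phi_u=\max\Bigl\{1,\ \min\bigl\{N_u^{1/4},\ \sqrt{m/k}\bigr\}\Bigr\},\qquad
\Psi_u=\max\Bigl\{1,\ \min\bigl\{N_u^{1/3},\ m/k\bigr\}\Bigr\}.
$$

**Randomized predictors.** As in Sun et al. (2026), the output may assign to each $x$ a distribution over $\mathcal F$. Its loss is then averaged over that distribution.

### 1.2 Outline and contributions

Section 2 defines the $k$-wise Bernstein condition with constant $\gamma$. Under the Master condition, Sun et al. prove a bound of order $\gamma L/n_g$. Our results give the factors by which this bound must grow.

**The minimax rate.** Under the $k$-wise condition the bound is multiplied by $\Phi_L$. Theorem 4(b) achieves this, and Theorem 6 is the corresponding lower bound.

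**A polynomial price of adaptation.** If all groups must keep the slow rate $\sqrt{L/n_g}$, the factor is $\Psi_L$ instead (Theorem 4(a) and Corollary 8). Corollary 9 gives all achievable pairs of rates. With $m=n$ groups, constant $\gamma\ge16$, a target group of constant mass, and logarithms omitted, the rates are as follows.

| Groups in the condition | Best rate | Best rate if all groups keep $n^{-1/2}$ |
|---|---|---|
| $k=1$ (Sun et al.) | $n^{-1/2}$ | $n^{-1/2}$ |
| $2\le k\le n$ (this paper) | $n^{-3/4}k^{-1/4}$ | $n^{-2/3}k^{-1/3}$ |
| all (Sun et al.) | $n^{-1}$ | $n^{-1}$ |

Thus adaptation is free in the two cases studied before, but not in between.

**Precision and scope.** Our upper bounds involve $L$ and our lower bounds involve $L_0$. They match up to numerical constants when $\delta\le1/(|\mathcal F|\,m\log n)$, and up to logarithms otherwise. The lower bounds assume $\gamma\ge16$. As in Sun et al., the guarantee for a group may use the condition for that group only. We make no claim about computation.

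Section 5 gives a predictor that needs neither $k$ nor $\gamma$.

## 2 Reminder on the Master condition, and its $k$-wise version

### 2.1 The condition and two equivalent forms

Let $\mathcal S\subseteq\mathcal G$ contain $g$, and let $q$ be a vector of positive weights on $\mathcal F\times\mathcal S$. On $\{X\in g\}$, the mixture of the active pairs has excess loss
$$
\xi_q=\frac{\sum_{(f,g'):\,X\in g'}q_{f,g'}\,\xi_f}{\sum_{(f,g'):\,X\in g'}q_{f,g'}} .
$$

**Definition 1.** Let $k\ge1$ and $\gamma\ge1$. The group $g$ is *$(k,\gamma)$-Bernstein* if
$$
\mathbb E[\mathbf 1_g\,\xi_q^2]\le\gamma\,\mathbb E[\mathbf 1_g\,\xi_q]
$$
for every $\mathcal S\ni g$ with $|\mathcal S|\le k$ and every such $q$.

The condition becomes stronger as $k$ grows. For $k\ge m$ it is the Master condition of Sun et al. (2026, Section 3.1). For $k=1$, by Jensen's inequality, it is the expert-wise condition in their lower bound.

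A *$k$-list for $g$* is a finite sequence of pairs $(f_i,g_i)\in\mathcal F\times\mathcal G$ that uses at most $k$ distinct groups, including $g$. At $x\in g$ it predicts with the first pair whose group contains $x$. A *$k$-cell of $g$* is a set
$$
B=(g\cap g')\setminus\bigcup_{g''\in\mathcal U}g'',\qquad
g'\in\mathcal G,\quad \mathcal U\subseteq\mathcal G\setminus\{g,g'\},\quad |\{g,g'\}\cup\mathcal U|\le k. \tag{1}
$$
We allow $g'=g$. The 2-cells are thus $g$, $g\cap g'$ and $g\setminus g'$.

**Lemma 2.** *The following are equivalent.*

1. *The group $g$ is $(k,\gamma)$-Bernstein.*
2. *Every $k$-list $h$ for $g$ satisfies $\mathbb E[\mathbf 1_g(\gamma\xi_h-\xi_h^2)]\ge0$.*
3. *Every $k$-cell $B$ of $g$ and every $f\in\mathcal F$ satisfy $\mathbb E[\mathbf 1_B(\gamma\xi_f-\xi_f^2)]\ge0$.*

In particular, it suffices that $f_g^\star$ beat the other benchmarks by $1/\gamma$ in conditional risk on each $k$-cell of positive mass.

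### 2.2 Probing a large mixture with short lists

A sleeping-experts algorithm spreads its weight over all groups, so Definition 1 does not apply to its mixture. The next lemma gives a substitute to which the condition does apply, and which dominates a known fraction of the mixture.

Consider a finite set of experts. Each expert $a$ carries a pair $(f_a,g_a)\in\mathcal F\times\mathcal G$ and is *active* at $x$ if $x\in g_a$.

**Lemma 3 (Probe).** *Let $k\ge2$. Let the experts have positive weights $p_a$ with total at most $1$, and let $W(x)$ be the total weight of those active at $x$. There are nonnegative matrices $T_x$, indexed by the experts active at $x$ and not depending on the distribution of $(X,Y)$, such that:*

- **(T1)** *$\sum_bT_x(a,b)\le1$ and $p_aT_x(a,b)=p_bT_x(b,a)$;*
- **(T2)** *$T_x(a,b)\ge\kappa(x)\,p_b/W(x)$, where $\kappa(x)=\frac18\min\bigl\{1,\ k\max\{W(x),1/m\}\bigr\}$;*
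- **(T3)** *if $g$ is $(k,\gamma)$-Bernstein and $a$ carries $(f_g^\star,g)$, then*
$$
\mathbb E\Bigl[\mathbf 1_g\sum_bT_X(a,b)\bigl(\gamma\xi_{f_b}-\xi_{f_b}^2\bigr)\Bigr]\ge0 .
$$

*Proof sketch.* We take $T_x(a,b)$ to be the probability that $b$ makes the prediction at $x$ in a random $k$-list for $g_a$. The list comes either from $k-1$ draws from $p$ or from a uniformly chosen subfamily of groups. Both lemmas are proved in Appendix B. ∎

## 3 Rates $n^{-3/4}$ and $n^{-2/3}$: upper bounds on excess risk

**Theorem 4.** *Let $k\ge2$ and $\gamma\ge1$.*

*(a) There is a learner such that, under every distribution, with probability at least $1-\delta$,*
$$
\mathcal E_g\le C\sqrt{\frac L{n_g}}\ \text{ for all } g,\qquad
\mathcal E_g\le C\,\frac{\gamma L}{n_g}\,\Psi_L\ \text{ for all $(k,\gamma)$-Bernstein } g .
$$

*(b) For every $s\ge\Phi_L$, there is a learner such that, under every distribution, with probability at least $1-\delta$,*
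$$
\mathcal E_g\le C\sqrt{\frac L{n_g}}+\frac1{\gamma s}\ \text{ for all } g,\qquad
\mathcal E_g\le C\,\frac{\gamma L}{n_g}\,s\ \text{ for all $(k,\gamma)$-Bernstein } g .
$$

Neither learner is told which groups satisfy the condition. For $k\ge m$, part (a) gives both rates of Sun et al. It also shows that their rates are attainable as soon as $k\ge n/(\gamma^2L)$.

### 3.1 The strategy

Both learners are tunings of one strategy. It keeps the online-to-batch scheme of Tosh and Hsu (2022) and the Prod update of Cesa-Bianchi et al. (2007). It uses several learning rates, as do Gaillard et al. (2014) and Koolen and van Erven (2015). Offsetting the variance of the online-to-batch step by quadratic terms is also a known idea (Wintenberger, 2017; van der Hoeven et al., 2022). What is specific to our problem is the use of the probe in the prediction (2) and the payoff (3).

**Experts.** There are $M$ *types*. Type $j$ has a learning rate $\eta_j$, a probing rate $\lambda_j\in[0,1/16]$, a budget $\beta_j\ge0$ and an order $k_j\ge2$. We require
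$$
0<\eta_1\le\dots\le\eta_M\le\frac1{64},\qquad \sum_{j\ge2}\frac{\lambda_j}{\eta_j}\le1 .
$$
The sum omits $j=1$, so the slowest type may probe much faster than it learns. This freedom is what separates part (b) of Theorem 4 from part (a).

The experts are the triples $a=(f_a,g_a,j_a)\in\mathcal A=\mathcal F\times\mathcal G\times\{1,\dots,M\}$. We write $\eta_a,\lambda_a$ for $\eta_{j_a},\lambda_{j_a}$. All weights start at $\omega_{0,a}=1$. In round $t$, let $\pi$ be the probability vector proportional to $\omega_{t-1}$.

*Step 1: Prediction.* Fix $x$ in at least one group; elsewhere the prediction is arbitrary. All sums over experts below run over those active at $x$. Let
$$
\rho_a=\frac{\pi_a\eta_a}{Z},\qquad Z=\sum_b\pi_b\eta_b .
$$
For each $j$, apply Lemma 3 with order $k_j$ to the experts of type at most $j$, with weights $\pi_b\eta_b/\eta_j\le\pi_b$. Denote the resulting quantities at $x$ by $W_j$, $\kappa_j$ and $T_j$. With $e_a$ the point mass at $a$, the prediction is drawn from
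$$
q_t(x)=\rho+\sum_{a,b:\ j_b<j_a}\frac{\lambda_a}{\eta_a}\,\rho_a\,T_{j_a}(a,b)\,(e_a-e_b). \tag{2}
$$
Appendix C checks that this is a probability vector.

*Step 2: Update.* At $(x,y)=(X_t,Y_t)$, write $q=q_t(x)$, $\ell_a=\ell(f_a(x),y)$ and $d_{ab}=\ell_b-\ell_a$. For an active expert $a$ of type $j$, set
$$
R_a=\sum_bq_b\,d_{ab},\qquad
Q_a=\sum_{b:\,j_b\le j}T_j(a,b)\,d_{ab},
$$
$$
\tau_a=\sum_b\operatorname{sgn}(j_b-j)\,\min\{\eta_a,\eta_b\}\,\rho_b\,d_{ab}^2,\qquad
\chi_j=\mathbf 1\{\eta_j^2W_j\le\beta_j\},
$$
with $\operatorname{sgn}0=0$. Its payoff is
$$
u_{t,a}=\eta_jR_a+\lambda_jQ_a+20\,\eta_j\tau_a+50\,\eta_j^2\chi_j . \tag{3}
$$
Inactive experts have payoff $0$. The new weights are $\omega_{t,a}=\omega_{t-1,a}(1+u_{t,a})$.

*Step 3: Output.* The predictor $\widehat q_n(x)$ is the marginal on $\mathcal F$ of $\frac1n\sum_{t\le n}q_t(x)$.

### 3.2 Excess risk guarantee for the strategy

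**Theorem 5 (Generic guarantee).** *Let $\Lambda=\log(|\mathcal A|^2/\delta)+50n\sum_j\beta_j$. With probability at least $1-\delta$, the following hold for all groups $g$, types $j$ and reals $\gamma\ge1$.*

*(i) If $\lambda_j=0$, then $\mathcal E_g(\widehat q_n)\le\Lambda/(\eta_jn_g)+40\eta_j$.*

*(ii) If $g$ is $(k_j,\gamma)$-Bernstein, $0<\lambda_j\le1/(16\gamma)$, and*
$$
\frac{640\,\gamma\,\eta_j^2}{\lambda_j}\le\min\Bigl\{1,\ k_j\max\Bigl\{\frac{\beta_j}{\eta_j^2},\frac1m\Bigr\}\Bigr\}, \tag{4}
$$
*then $\mathcal E_g(\widehat q_n)\le\Lambda/(\eta_jn_g)$.*

*Proof sketch.* The correction in (2) makes the first three terms of (3) sum to zero on average under $\pi$. The last term costs at most $50\beta_j$ per type and round. Hence no weight grows much.

To turn this into a risk bound, each expert must pay for its squared loss differences with the others. The transfer $\tau_a$ pays for the differences with higher types. For the remaining ones there are two cases. Where $W_j$ is small, the bonus $\chi_j$ pays. Elsewhere the probe is large by (T2), and (T3) pays. See Appendix C.1. ∎

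*Proof sketch of Theorem 4.* Use a grid of types with $\lambda=\beta=0$ for the slow rates, and one more type with $\beta=L/n$. If slower types are present, we take $\lambda=\eta$, and (4) allows $\eta^3\asymp kL/(\gamma n)$. If they are removed, we may take $\lambda\asymp1/\gamma$, and (4) allows $\eta^4\asymp kL/(\gamma^2n)$. See Appendix C.2. ∎

## 4 Rates $n^{-3/4}$ and $n^{-2/3}$: lower bounds on excess risk

In this section $\mathcal X$ is finite, $\mathcal Y=\{0,1\}$, the loss is the zero–one loss, and $\mathcal F$ consists of the two constant classifiers. A learner is any procedure, possibly randomized, that maps the sample to a function $\widehat f:\mathcal X\to[0,1]$ giving the probability of predicting $1$.

### 4.1 The minimax rate

**Theorem 6.** *Let $k,m\ge2$, $\gamma\ge16$ and $n\ge\gamma^2L_0$. There is a collection of at most $m$ groups with the following property. For every learner, there are a distribution $\mathbf P$ and a $(k,\gamma)$-Bernstein group $g$ of mass at least $1/4$ such that*
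$$
\mathbf P^{\otimes n}\Bigl(\mathcal E_g(\widehat f)\ge\frac{\gamma L_0}{6400\,n_g}\,\Phi_{L_0}\Bigr)>\delta .
$$
*Moreover, $f_g^\star$ is Bayes-optimal on $g$.*

*Proof sketch.* The groups are the rows and columns of a grid. Rows prefer label $1$, columns prefer label $0$, and the labels at the crossings are fair coins. The learner must disagree with some line on many of its crossings. We then bias that line's crossings in its favor, by too little to be detected. This bias is too weak for a Bernstein inequality. We restore the inequality with a small, more strongly biased set, shared among the intersections of the line with the opposite lines and spread so that $k$ groups cannot cover it. See Appendix D.1. ∎

Consequently, a bound of order $\gamma L_0/n_g$ requires $k\ge c\min\{m,\ n/(\gamma^2L_0)\}$.

### 4.2 The price of adaptation

The next result has the form of a constrained risk inequality (Brown and Low, 1996). All groups but one satisfy the condition, and a learner that serves them too well must fail on the remaining one.

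**Theorem 7.** *Let $k\ge2$, $\gamma\ge16$, $s\ge1$, and let $r$ be an integer with*
$$
72ks\le r\le\frac{n}{\gamma^2s^2L_0}.
$$
*There are groups $g_1,\dots,g_r,h$ and distributions $\mathbf P_0,\dots,\mathbf P_r$ as follows. Under each distribution, all the $g_i$ are $(k,\gamma)$-Bernstein with mass at least $1/2$, and $n_h\ge r\gamma^2s^2L_0/48$. Every learner satisfies at least one of*
$$
\text{(A)}\quad\max_{1\le i\le r}\mathbf P_i^{\otimes n}\Bigl(\mathcal E_{g_i}\ge\frac{\gamma L_0\,s}{96\,n_{g_i}}\Bigr)>\delta,
\qquad\qquad
\text{(B)}\quad\mathbf P_0^{\otimes n}\Bigl(\mathcal E_h\ge\frac1{13\gamma s}\Bigr)>\frac12 .
$$

*Proof sketch.* The group $h$ contains one point of each $g_i$ that is slightly biased toward $0$. The bias is visible on $h$ as a whole, but its sign cannot be certified at any one point. To avoid (A), the learner must often predict $1$ at these points, which leads to (B). See Appendix D.2. ∎

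So the term $1/(\gamma s)$ in Theorem 4(b) is needed. So is the factor in Theorem 4(a):

**Corollary 8.** *Let $k,m\ge2$, $\gamma\ge16$, $K\ge1$, and suppose that $\Psi_{L_0}>(91K)^2$. There is a collection of at most $m$ groups with the following property. Suppose that, for each distribution and each group, a learner achieves $\mathcal E_g\le K\sqrt{L_0/n_g}$ with probability at least $1/2$. Then, for some distribution and some $(k,\gamma)$-Bernstein group $g$ of mass at least $1/2$,*
$$
\mathcal E_g\ge c\,\frac{\gamma L_0}{n_g}\,\Psi_{L_0}\qquad\text{with probability greater than }\delta .
$$

To describe the full trade-off, fix $k\ge2$, $\gamma\ge16$ and $\delta$. Call a pair of positive exponents $(\alpha,\alpha')$ *achievable* if every problem with $|\mathcal F|,m\le n$ has a learner with the following guarantee. Under every distribution, with probability at least $1-\delta$ and up to a fixed polylogarithmic factor, $\mathbb P(X\in g)\,\mathcal E_g$ is at most $n^{-\alpha}$ on the $(k,\gamma)$-Bernstein groups and at most $n^{-\alpha'}$ on all groups.

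**Corollary 9.** *The pair $(\alpha,\alpha')$ is achievable if and only if*
$$
\Bigl(\alpha\le\tfrac23\ \text{ and }\ \alpha'\le\tfrac12\Bigr)\qquad\text{or}\qquad\Bigl(\tfrac23<\alpha\le\tfrac34\ \text{ and }\ \alpha'\le1-\alpha\Bigr).
$$

The frontier has a jump. Any polynomial improvement on $n^{-2/3}$ makes the guarantee for the other groups deteriorate from $n^{-1/2}$ to worse than $n^{-1/3}$. Both corollaries are proved in Appendix D.3.

## 5 Extension: unknown $k$ and $\gamma$

The learner of Theorem 4(a) depends on $k$, $\gamma$ and $\delta$. This dependence can be removed at a polylogarithmic cost, and each group may then have its own parameters.

**Corollary 10.** *There is a learner, depending only on $\mathcal F,\mathcal G,\ell$ and $n$, with the following guarantee for every distribution and every $\delta$. With probability at least $1-\delta$, every group satisfies $\mathcal E_g\le C\sqrt{L/n_g}$, and*
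$$
\mathcal E_g\le C\,\frac{\gamma L\log^2n}{n_g}\,\max\Bigl\{1,\ \min\Bigl\{\Bigl(\frac n{k\gamma^2}\Bigr)^{1/3},\ \frac mk\Bigr\}\Bigr\}
$$
*for all $k\ge2$ and $\gamma\ge1$ such that $g$ is $(k,\gamma)$-Bernstein.*

The proof is in Appendix C.3.

---

# Appendices

Appendix A recalls two standard inequalities. Appendices B, C and D contain the complete proofs of the structural lemmas, the upper bounds and the lower bounds.

## A Reminder on two standard inequalities

**Lemma 11.** *Let $u_1,\dots,u_n$ be adapted random variables with values in $[-1/2,1/2]$, and let $\mathbb E_{t-1}$ denote expectation given the past. For $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$
\sum_t\mathbb E_{t-1}[u_t-2u_t^2]\le\sum_t\log(1+u_t)+\log(1/\delta').
$$

*Proof.* For $u\ge-1/2$ we have $1/(1+u)=1-u+u^2/(1+u)\le1-u+2u^2$. Therefore
$$
\mathbb E_{t-1}\bigl[1/(1+u_t)\bigr]\le\exp\bigl(-\mathbb E_{t-1}[u_t-2u_t^2]\bigr).
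$$
It follows that $\prod_t\exp(\mathbb E_{t-1}[u_t-2u_t^2])/(1+u_t)$ has expectation at most $1$. Markov's inequality concludes. ∎

The distributions in our lower bounds are finite mixtures of *components*. A component has a mass $w$, a law for $X$, and a *bias* $\mu\in[-1,1]$. Within it, $Y$ is independent of $X$ and $\mathbb E[2Y-1]=\mu$. The supports of different components may overlap.

**Lemma 12.** *Let $\mathbf P$ and $\mathbf P'$ have components with the same masses $w_i$ and the same laws for $X$, and with biases $\mu_i$ and $\mu_i'$. Assume that $|\mu_i'|\le1/2$ whenever $\mu_i'\ne\mu_i$, and that*
$$
2n\sum_iw_i(\mu_i-\mu_i')^2\le L_0/6. \tag{5}
$$
*Then $\mathbf P^{\otimes n}(E)\ge1/3$ implies $\mathbf P'^{\otimes n}(E)>\delta$. The event $E$ may also depend on independent randomness.*

*Proof.* On a component where the biases differ, the Kullback–Leibler divergence between the label laws is at most their $\chi^2$ divergence, which is $(\mu_i-\mu_i')^2/(1-\mu_i'^2)\le2(\mu_i-\mu_i')^2$. Convexity and additivity give $\mathrm{KL}(\mathbf P^{\otimes n}\Vert\mathbf P'^{\otimes n})\le L_0/6$.

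By data processing, this divergence is at least $\mathbf P^{\otimes n}(E)\log(1/\mathbf P'^{\otimes n}(E))-\log2$. Hence
$$
\log\bigl(1/\mathbf P'^{\otimes n}(E)\bigr)\le L_0/2+3\log2<L_0,
$$
because $L_0\ge\log100$. ∎

## B Proofs of the results of Section 2

We use the classical representation of a weighted choice by a random ranking (Luce, 1959; Yellott, 1977). Sort finitely many items by independent exponential clocks with rates $p_a$. Then the first item of any given subset is $a$ with probability proportional to $p_a$.

### B.1 Proof of Lemma 2

*(1) implies (2).* A pair whose group already occurred in the list is never used, so delete all such pairs. Let $\mathcal S$ be the set of groups in the list. Give weight $\varepsilon^i$ to the $i$-th pair and $\varepsilon^{k+1}$ to every other pair of $\mathcal F\times\mathcal S$. As $\varepsilon\to0$, we have $\xi_q\to\xi_h$ on $g$. Bounded convergence gives (2).

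*(2) implies (1).* Sorting $\mathcal F\times\mathcal S$ by clocks with rates $q$ gives a random $k$-list $h$ for $g$. On $g$, the mean of $\xi_h$ over the clocks is $\xi_q$, so the mean of $\xi_h^2$ is at least $\xi_q^2$. Averaging (2) over the clocks gives (1).

*(2) implies (3).* For the cell in display (1), list the pairs $(f_g^\star,g'')$ with $g''\in\mathcal U$, then $(f,g')$, then $(f_g^\star,g)$. On $g$, this list has excess loss $\mathbf 1_B\,\xi_f$.

*(3) implies (2).* The part of $g$ on which a given pair of the list is used is either empty or a $k$-cell. These parts partition $g$, so we may sum (3) over them. ∎

### B.2 Proof of Lemma 3

Let $\mathcal S$ be a uniformly random subset of $\mathcal G$ of size $\min\{k,m\}$. Let $W_{\mathcal S}(x)$ be the total weight of the active experts whose group lies in $\mathcal S$. For active $a,b$, define
$$
T'_x(a,b)=\bigl(1-(1-W(x))^{k-1}\bigr)\frac{p_b}{W(x)},\qquad
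T''_x(a,b)=\mathbb E_{\mathcal S}\Bigl[\frac{p_b\,\mathbf 1\{g_b\in\mathcal S\}}{W_{\mathcal S}(x)}\Bigm|g_a\in\mathcal S\Bigr],
$$
and let $T_x=(T'_x+T''_x)/2$.

*Property (T1).* Both matrices have row sums at most $1$, and $p_aT'_x(a,b)$ is symmetric in $a,b$. So is
$$
p_aT''_x(a,b)=\frac{m\,p_ap_b}{\min\{k,m\}}\ \mathbb E_{\mathcal S}\Bigl[\frac{\mathbf 1\{g_a,g_b\in\mathcal S\}}{W_{\mathcal S}(x)}\Bigr],
$$
where the ratio is read as $0$ when the indicator vanishes.

*Property (T2).* Since $k-1\ge k/2$,
$$
1-(1-W)^{k-1}\ge1-e^{-kW/2}\ge\tfrac14\min\{1,kW\}.
$$
Given $g_a\in\mathcal S$, the probability that $g_b\in\mathcal S$ is $1$ if $g_b=g_a$ or $k\ge m$. Otherwise it is $(k-1)/(m-1)\ge k/(2m)$. As $W_{\mathcal S}\le W$, we get $T''_x(a,b)\ge\frac12\min\{1,k/m\}\,p_b/W$. Averaging the two bounds gives (T2).

*Property (T3).* Draw $k-1$ times independently, obtaining expert $b$ with probability $p_b$ and nothing with the remaining probability. List the pairs drawn and append $(f_g^\star,g)$. This is a $k$-list for $g$. At $x\in g$, it predicts with a drawn copy of $b$ with probability $T'_x(a,b)$. With the remaining probability it uses the appended pair, whose excess loss is $0$. Averaging Lemma 2(2) over the list proves (T3) for $T'$.

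For $T''$, draw $\mathcal S$ conditionally on $g\in\mathcal S$, and sort the experts whose group lies in $\mathcal S$ by clocks with rates $p_b$. This is a $k$-list for $g$ that predicts with $b$ at $x\in g$ with probability $T''_x(a,b)$. Average Lemma 2(2) again. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 5

In Steps 1–3 we fix a round and a point $(x,y)$, and drop the index $t$. By (T1),
$$
\rho_aT_j(a,b)=\rho_bT_j(b,a)\qquad\text{whenever } j_a,j_b\le j. \tag{6}
$$

*Step 1: $q$ is a probability vector and $q\le2\rho$.* The correction in (2) has total mass zero. By (6), the mass it removes from $b$ is
$$
\sum_{j>j_b}\frac{\lambda_j}{\eta_j}\sum_{a:\,j_a=j}\rho_bT_j(b,a)\le\rho_b\sum_{j\ge2}\frac{\lambda_j}{\eta_j}\le\rho_b .
$$
It adds mass to $a$ only if $j_a\ge2$, and then at most $(\lambda_a/\eta_a)\rho_a\le\rho_a$.

*Step 2: the total weight grows slowly.* We have $|u_a|\le1/64+1/16+70/64^2<1/2$, so the weights stay positive. By (2),
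$$
\sum_a\pi_a\eta_aR_a=Z\sum_b(q_b-\rho_b)\ell_b=-Z\sum_{j_b<j_a}\frac{\lambda_a}{\eta_a}\rho_aT_{j_a}(a,b)\,d_{ab}.
$$
On the other hand,
$$
\sum_a\pi_a\lambda_aQ_a=Z\sum_{j_b\le j_a}\frac{\lambda_a}{\eta_a}\rho_aT_{j_a}(a,b)\,d_{ab}.
$$
Here the terms with $j_b=j_a$ cancel, by (6) and $d_{ab}=-d_{ba}$. The two displays therefore add up to zero.

Next, by antisymmetry,
$$
\sum_a\pi_a\eta_a\tau_a=Z\sum_{a,b}\operatorname{sgn}(j_b-j_a)\min\{\eta_a,\eta_b\}\,\rho_a\rho_b\,d_{ab}^2=0 .
$$
Finally, the active experts of type $j$ have total $\pi$-weight at most $W_j$, and $\eta_j^2W_j\chi_j\le\beta_j$. Hence $\sum_a\pi_au_a\le50\sum_j\beta_j$. This holds in every round, so
$$
\log\omega_{n,a}\le\log|\mathcal A|+50n\sum_j\beta_j\qquad\text{for all }a\in\mathcal A. \tag{7}
$$

*Step 3: a pointwise lower bound on $u_a-2u_a^2$.* Fix an active expert $a$ of type $j$, and drop the indices $a$ and $j$ from $u,R,Q,\tau,\eta,\lambda,\chi,\kappa$. Let
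$$
v_+=\sum_{j_b>j}\rho_bd_{ab}^2,\qquad v_-=\sum_{j_b\le j}\rho_bd_{ab}^2,\qquad z=\sum_{j_b\le j}T_j(a,b)\,d_{ab}^2,
$$
and $v=v_++v_-\le1$. The Cauchy–Schwarz inequality, Step 1 and (T1) give $R^2\le2v$ and $Q^2\le z$. The ordering of the learning rates gives $\tau\ge\eta(v_+-v_-)$. Also $|\tau|\le\eta v$, so $\tau^2\le\eta^2v$. Using $\eta\le1/64$,
$$
2u^2\le8\bigl(2\eta^2v+\lambda^2z+400\eta^4v+2500\eta^4\chi\bigr)\le17\eta^2v+8\lambda^2z+5\eta^2\chi .
$$
Subtracting this from (3),
$$
\begin{aligned}
u-2u^2&\ge\eta R+\lambda(Q-8\lambda z)+\eta^2\bigl(3v_+-37v_-+45\chi\bigr)\\
&\ge\eta R+\lambda(Q-8\lambda z)-40\eta^2v_-(1-\chi).
\end{aligned}
$$
If $\lambda=0$, this yields
$$
u-2u^2\ge\eta R-40\eta^2. \tag{8}
$$

Now assume the parameter conditions in (ii). The normalized weight of $b$ in the $j$-th application of Lemma 3 is $\rho_b/\sum_{j_{b'}\le j}\rho_{b'}\ge\rho_b$. So (T2) gives $z\ge\kappa v_-$. If $\chi=0$, then $W_j>\beta_j/\eta^2$, and (4) gives $\kappa\ge80\gamma\eta^2/\lambda$. For either value of $\chi$, we thus have $40\eta^2v_-(1-\chi)\le\lambda z/(2\gamma)$. Since $8\lambda\le1/(2\gamma)$,
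$$
u-2u^2\ge\eta R+\lambda\,(Q-z/\gamma). \tag{9}
$$

*Step 4: conclusion.* Apply Lemma 11 to each expert with $\delta'=\delta/|\mathcal A|$, and use (7). With probability at least $1-\delta$,
$$
\sum_{t=1}^n\mathbb E_{t-1}\bigl[u_{t,a}-2u_{t,a}^2\bigr]\le\Lambda\qquad\text{for all }a\in\mathcal A .
$$
Take $a=(f_g^\star,g,j)$, so that $d_{ab}$ is the excess loss of $f_b$. The map $q_t$ is determined by the first $t-1$ observations, and $(X_t,Y_t)$ is independent of them. Therefore
$$
\sum_{t=1}^n\mathbb E_{t-1}\bigl[\mathbf 1\{X_t\in g\}\,R_a\bigr]=\mathbb P(X\in g)\sum_{t=1}^n\mathcal E_g(q_t)=n_g\,\mathcal E_g(\widehat q_n).
$$
In case (i), inequality (8) gives $\eta_jn_g\mathcal E_g(\widehat q_n)-40\eta_j^2n_g\le\Lambda$.

In case (ii), the weights defining $T_j$ are also determined by the past. So (T3) gives $\mathbb E_{t-1}[\mathbf 1\{X_t\in g\}(Q-z/\gamma)]\ge0$, and (9) gives $\eta_jn_g\mathcal E_g(\widehat q_n)\le\Lambda$. ∎

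### C.2 Proof of Theorem 4

Let $H=\{2^{-i}/64:\ i=0,\dots,\lfloor\log_2n\rfloor\}$. Every $\eta^*\in[1/(32n),1/64]$ has an element of $H$ in $[\eta^*/2,\eta^*]$. A *slow type* has a rate in $H$, order $2$, and $\lambda=\beta=0$.

In both parts we use slow types together with one *fast type* of order $k$ and budget $L/n$, sorted by learning rate. Then $M\le2+\log_2n$ and $\Lambda\le CL$.

We also record two consequences of the definitions:
$$
\min\Bigl\{1,\max\Bigl\{\frac{\Psi_u^2}{N_u},\frac km\Bigr\}\Bigr\}\ge\frac1{\Psi_u},\qquad
\min\Bigl\{1,\max\Bigl\{\frac{s^2}{N_u},\frac km\Bigr\}\Bigr\}\ge\frac1{s^2}\quad\text{for } s\ge\Phi_u. \tag{10}
$$
The first holds because $\Psi_u\ge1$, and either $\Psi_u^3\ge N_u$ or $\Psi_u\ge m/k$. The second holds because $s\ge1$, and either $s^4\ge N_u$ or $s^2\ge m/k$.

*Part (a).* Use all the slow types, and give the fast type $\eta=\lambda=1/(640\gamma\Psi_L)$. The left side of (4) equals $1/\Psi_L$, and $kL/(n\eta^2)\ge\Psi_L^2/N_L$. So (4) follows from (10), and Theorem 5(ii) gives the bound for Bernstein groups.

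The slow bound is trivial if $n_g\le L$, since $\mathcal E_g\le1$. Otherwise, choose $\eta_g\in H$ within a factor $2$ below $\sqrt{L/n_g}/64$. Theorem 5(i) for this type gives $\mathcal E_g\le C\sqrt{L/n_g}$.

*Part (b).* Give the fast type $\eta=1/(128\gamma s)$ and $\lambda=1/(16\gamma)$. Keep only the slow types with rate at least $\eta$, and let the fast type be type $1$. The left side of (4) equals $10240/(128s)^2\le1/s^2$, and $kL/(n\eta^2)\ge s^2/N_L$. So (4) follows from (10), and Theorem 5(ii) applies.

For an arbitrary group with $n_g>L$, argue as in (a) if $\eta_g\ge\eta$. Otherwise the smallest slow rate that was kept lies between $\eta_g$ and $2\eta$. For that type, Theorem 5(i) gives
$$
\mathcal E_g\le\frac{\Lambda}{\eta_gn_g}+80\eta\le C\sqrt{\frac L{n_g}}+\frac1{\gamma s}.\qquad∎
$$

### C.3 Proof of Corollary 10

Let $M=|H|^2$. Use all the slow types. For each $\eta\in H$ and each power of two $k'\in[2,n]$, add a type with rate $\eta$, order $k'$, $\lambda=\eta/M$ and $\beta=1/(Mn)$. This gives $M$ types, with $\sum_j\lambda_j/\eta_j\le1$ and $\Lambda\le CL$. The slow bound follows as in Appendix C.2.

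Let $g$ be $(k,\gamma)$-Bernstein. The last factor in the claimed bound is $\Psi_1$. It equals $1$ for all $k\ge n$, so we may assume that $k\le n$. Let $\eta^*=1/(1280M\gamma\Psi_1)$. It suffices to show that $\mathcal E_g\le CL/(\eta^*n_g)$, which is trivial if $\eta^*\le1/n$.

Otherwise, choose an added type with $\eta\in[\eta^*/2,\eta^*]$ and $k'\in(k/2,k]$. Then $g$ is $(k',\gamma)$-Bernstein, $\lambda\le1/(16\gamma)$, and the left side of (4) is at most $1/(2\Psi_1)$. Moreover, $k'\beta/\eta^2\ge\Psi_1^2/(2N_1)$ and $k'/m\ge k/(2m)$. Thus (4) follows from (10), and Theorem 5(ii) concludes. ∎

## D Lower bounds

In all constructions, $\mathcal X$ is the set of membership patterns: a point is specified by the groups that contain it. For $B\subseteq\mathcal X$, let
$$
\nu(B)=\mathbb E\bigl[\mathbf 1_B\,(2Y-1-1/\gamma)\bigr].
$$
A component of mass $w$ and bias $\mu$ contributes $w(\mu-1/\gamma)$ times the probability that it falls in $B$. We use three facts.

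- **(F1)** If $\nu(B)\ge0$ for every $k$-cell $B$ of $g$, then $f_g^\star\equiv1$ and $g$ is $(k,\gamma)$-Bernstein. The first claim follows by taking $B=g$. The second is Lemma 2(3), since the constant $0$ then has excess loss $2Y-1$, whose square is $1$.
- **(F2)** The loss of $\widehat f$ exceeds that of the constant $1$ by $(1-\widehat f(X))(2Y-1)$. It exceeds that of the constant $0$ by $\widehat f(X)(1-2Y)$.
- **(F3)** A point placed in groups independently, each with probability $1/k$, avoids any given $k-1$ of them with probability $(1-1/k)^{k-1}\ge1/e$.

### D.1 Proof of Theorem 6

Write $N=N_{L_0}$ and $\Phi=\Phi_{L_0}$. Let $s=\lfloor\min\{\sqrt N,\ m/(2k)\}\rfloor$, and suppose first that $s\ge1$. Then $s\ge\Phi^2/4$. Set
$$
r=ks,\qquad w=\frac{\gamma^2L_0}{800\,kn}=\frac1{800\,k^2N},\qquad\varepsilon=\frac1{\gamma\sqrt s}.
$$
We have $2r\le m$ and $krw\le r^2w\le1/800$.

*Construction.* The groups are the rows $g_1,\dots,g_r$ and the columns $h_1,\dots,h_r$. The reference distribution $\mathbf P_0$ has the components below. The last three kinds also have column versions, obtained by exchanging rows with columns and reversing the bias.

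| Component | Groups containing $X$ | Mass | Bias |
|---|---|---|---|
| crossing $x_{ij}$, for each $i,j$ | $g_i$ and $h_j$ | $w$ | $0$ |
| fan of $g_i$, for each $i$ | $g_i$, and each column independently with probability $1/k$ | $kw$ | $0$ |
| row cloud | each row independently with probability $1/k$ | $1/8$ | $+1$ |
| row core | all rows | half of the remaining mass | $+1$ |

The crossings and fans have total mass at most $3/800$. Each core, and hence each group, therefore has mass at least $1/4$.

The distribution $\mathbf P_{g_i}$ differs from $\mathbf P_0$ in two ways. The crossings of row $i$ have bias $\varepsilon$, and the fan of $g_i$ has bias $8/\gamma\le1/2$. The distribution $\mathbf P_{h_j}$ is defined symmetrically, with negative biases. By symmetry we treat rows only.

Under $\mathbf P_{g_i}$, every component that meets $g_i$ has nonnegative bias. So the constant $1$ is Bayes-optimal on $g_i$.

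*Verification of the condition.* Work under $\mathbf P_{g_i}$, and let $B$ be a $k$-cell of $g_i$ as in (1). Recall that $|\mathcal U|\le k-1$.

Suppose first that $g'=h_j$. Only three components can meet $B$. The crossing $x_{ij}$ contributes at least $-w/\gamma$. The fan of $h_j$ falls in $g_i$ with probability $1/k$, so it also contributes at least $-w/\gamma$. The fan of $g_i$ falls in $B$ with probability at least $1/(ek)$, by (F3). Therefore
$$
\nu(B)\ge\frac{7w}{e\gamma}-\frac{2w}\gamma>0 .
$$

Suppose next that $g'$ is a row. Let $\theta=1$ if $g'=g_i$, and $\theta=1/k$ otherwise. Negative contributions can come only from crossings and column fans. The crossings put mass at most $\theta rw$ in $B$, and so do the $r$ column fans together. The row cloud falls in $B$ with probability at least $\theta/(ek)$. Since $rw\le1/(800k)$,
$$
\nu(B)\ge\frac18\cdot\frac{15}{16}\cdot\frac\theta{ek}-\frac{2\theta rw}\gamma>0 .
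$$
By (F1), $g_i$ is $(k,\gamma)$-Bernstein under $\mathbf P_{g_i}$.

*Some line is served badly.* Define the score of row $i$ as $\frac1r\sum_j(1-\widehat f(x_{ij}))$, and the score of column $j$ as $\frac1r\sum_i\widehat f(x_{ij})$. The $2r$ scores lie in $[0,1]$ and have mean $1/2$. So at least a third of them are at least $1/4$.

Taking expectations, some fixed line has score at least $1/4$ with $\mathbf P_0^{\otimes n}$-probability at least $1/3$. Say this line is $g_i$, and call the event $E$.

*Change of measure.* For $\mathbf P_0$ and $\mathbf P_{g_i}$, the left side of (5) is
$$
2n\Bigl(rw\varepsilon^2+\frac{64kw}{\gamma^2}\Bigr)=\frac{130\,nkw}{\gamma^2}=\frac{130}{800}L_0\le\frac{L_0}6 .
$$
Lemma 12 gives $\mathbf P_{g_i}^{\otimes n}(E)>\delta$. By (F2), every component contributes nonnegatively to the excess risk on $g_i$. Keeping only the crossings, we get on $E$
$$
n_{g_i}\mathcal E_{g_i}(\widehat f)\ge\frac{nrw\varepsilon}4=\frac{\gamma L_0\sqrt s}{3200}\ge\frac{\gamma L_0\Phi}{6400}.
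$$

*The case $s=0$.* Now $\Phi\le\sqrt2$, and a rescaling of the three-point example of Sun et al. (2026, Appendix D.1) suffices. Take two groups $g,h$ with a common point $x$ of mass $w=\gamma^2L_0/(12n)\le1/12$. Split the remaining mass equally between a point in $g$ only, with bias $+1$, and a point in $h$ only, with bias $-1$. Give $x$ the bias $0$, $1/\gamma$ and $-1/\gamma$ under $\mathbf P_0$, $\mathbf P_g$ and $\mathbf P_h$ respectively.

Under $\mathbf P_g$, all biases on $g$ are at least $1/\gamma$. So the constant $1$ is Bayes-optimal there and (F1) applies. The same holds for $h$ under $\mathbf P_h$, with the labels exchanged.

One of the events $\{\widehat f(x)\le1/2\}$ and $\{\widehat f(x)\ge1/2\}$ has $\mathbf P_0^{\otimes n}$-probability at least $1/2$, say the first. Condition (5) holds with equality, so this event has $\mathbf P_g^{\otimes n}$-probability greater than $\delta$. On it,
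$$
n_g\mathcal E_g(\widehat f)\ge\frac{nw}{2\gamma}=\frac{\gamma L_0}{24}\ge\frac{\gamma L_0\Phi}{6400}.\qquad∎
$$

### D.2 Proof of Theorem 7

Set
$$
\varepsilon=\frac1{\gamma s},\qquad w=\frac{L_0}{48\,n\varepsilon^2},\qquad A=\frac{6kw}\gamma .
$$
The two bounds on $r$ give $A\le rw\varepsilon/12$ and $rw\le1/48$.

*Construction.* The distribution $\mathbf P_0$ has the components below. The distribution $\mathbf P_i$ is obtained by changing the bias of $x_i$ to $+\varepsilon$.

| Component | Groups containing $X$ | Mass | Bias |
|---|---|---|---|
| point $x_i$, for each $i$ | $g_i$ and $h$ | $w$ | $-\varepsilon$ |
| fan | $h$, and each $g_i$ independently with probability $1/k$ | $A$ | $+1$ |
| core | all the $g_i$, but not $h$ | $1-rw-A$ | $+1$ |

The core has mass at least $1/2$, and $rw\le\mathbb P(X\in h)\le13rw/12$. In particular, $n_h\ge nrw=r\gamma^2s^2L_0/48$.

*Verification of the condition.* Take any of the distributions, any $i$, and a $k$-cell $B$ of $g_i$. If $x_i\notin B$, only the fan and the core can meet $B$, so $\nu(B)\ge0$.

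If $x_i\in B$, then $g'\in\{g_i,h\}$ and $h\notin\mathcal U$. By (F3), the fan falls in $B$ with probability at least $1/(ek)$. Since $\varepsilon\le1/\gamma$,
$$
\nu(B)\ge\frac{15}{16}\cdot\frac A{ek}-\frac{2w}\gamma=\Bigl(\frac{45}{8e}-2\Bigr)\frac w\gamma>0 .
$$
By (F1), $g_i$ is $(k,\gamma)$-Bernstein and $f^\star_{g_i}\equiv1$.

*First case.* Let $E_i=\{\widehat f(x_i)\le1/2\}$, and suppose that $\mathbf P_0^{\otimes n}(E_i)\ge1/3$ for some $i$. For $\mathbf P_0$ and $\mathbf P_i$, the left side of (5) is $8nw\varepsilon^2=L_0/6$. Hence $\mathbf P_i^{\otimes n}(E_i)>\delta$.

Under $\mathbf P_i$, all components meeting $g_i$ have positive bias. By (F2), on $E_i$,
$$
n_{g_i}\mathcal E_{g_i}(\widehat f)\ge\frac{nw\varepsilon}2=\frac{\gamma L_0s}{96}.
$$
This is (A).

*Second case.* Otherwise, the expected number of events $E_i$ that occur under $\mathbf P_0^{\otimes n}$ is less than $r/3$. By Markov's inequality, fewer than $2r/3$ of them occur with probability greater than $1/2$. In that event, $\sum_i\widehat f(x_i)\ge r/6$.

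The excess risk on $h$ is at least the excess over the constant $0$. So (F2) gives
$$
\mathbb P(X\in h)\,\mathcal E_h(\widehat f)\ge w\varepsilon\sum_i\widehat f(x_i)-A\ge\frac{rw\varepsilon}{12}.
$$
Therefore $\mathcal E_h(\widehat f)\ge\varepsilon/13$, which is (B). ∎

### D.3 Proofs of Corollaries 8 and 9

*Corollary 8.* Write $\Psi=\Psi_{L_0}$, which here equals $\min\{N_{L_0}^{1/3},m/k\}$. Take $s=\Psi/74\ge1$ and $r=\lceil72ks\rceil\le73ks$. Then $r+1\le74ks\le m$. Since $73s^3\le N_{L_0}$, we also have $r\le kN_{L_0}/s^2=n/(\gamma^2s^2L_0)$. So Theorem 7 applies.

As $k\ge2$, we have $r\ge\Psi$. The lower bound on $n_h$ then gives
$$
\frac1{13\gamma s}\ge\frac{\sqrt r}{91}\sqrt{\frac{L_0}{n_h}}>K\sqrt{\frac{L_0}{n_h}} .
$$
The assumption on the learner excludes (B). Hence (A) holds, which is the claim with $c=1/(96\cdot74)$. ∎

*Corollary 9.* Theorem 4(a) achieves $(2/3,1/2)$. For $2/3<\alpha\le3/4$, Theorem 4(b) with $s=n^{1-\alpha}\ge\Phi_L$ achieves $(\alpha,1-\alpha)$.

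Conversely, $\alpha'\le1/2$ is the classical agnostic lower bound for one group, and $\alpha\le3/4$ follows from Theorem 6 with $m=n$. It remains to exclude pairs with $2/3<\alpha\le3/4$ and $\alpha'>1-\alpha$.

Choose $\sigma$ with $1-\alpha<\sigma<\min\{\alpha',1/3\}$. Let $s=n^\sigma$ and $r=\lfloor n/(\gamma^2s^2L_0)\rfloor$. Since $\sigma<1/3$, Theorem 7 applies for all large $n$. It uses at most $n$ groups, and $\mathbb P(X\in h)\ge1/96$.

Alternative (A) gives $\mathbb P(X\in g_i)\,\mathcal E_{g_i}$ of order at least $n^{\sigma-1}$, which exceeds $n^{-\alpha}$ by a power of $n$. Alternative (B) gives $\mathbb P(X\in h)\,\mathcal E_h$ of order at least $n^{-\sigma}$, which exceeds $n^{-\alpha'}$ by a power of $n$. In both cases this happens with probability greater than $\delta$, so the pair is not achievable. ∎
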